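\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\widehat{\mathcal{L}}}
\newcommand{\rnc}{\mathrm{RNC1}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}

\title{Proving the Time Scales of Neural Collapse\\ through a Single Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained with weight decay can fit its data long before its features collapse to their class means.
The main theorem of Sakamoto and Sato bounds the two waiting times: with step size $\eta$ and weight decay $\lambda$, they are $1/\eta$ and $1/(\lambda\eta)$ up to logarithmic factors.
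Its proof relies on a chain of estimates from earlier papers.
We give a short, self-contained proof in which the descent inequality is telescoped twice, once for fitting and once for collapse.
The collapse step follows a single scalar quantity.
The conclusion is also stronger, since the step size no longer has to shrink with the target accuracy.
One hypothesis must be corrected: under the initialization inequality as printed, both conclusions of the theorem can fail.
We give explicit counterexamples, and we prove the theorem under a corrected inequality whose constant is optimal up to a factor depending only on the depth and the activation.
\end{abstract}

\section{Introduction}

Late in training, the last-layer features of a classifier often concentrate around one point per class.
This is the first property of \emph{neural collapse} \citep{papyan}.
\citet{ss} use it to explain grokking and the compression phase of the information bottleneck.
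They bound both the test error and the superfluous information in terms of a rescaled within-class variance, whose empirical version is called RNC1.
Their main result, Theorem~4.3, says when this variance becomes small.
For a pyramidal network with a smooth activation and a suitable initialization, trained with $\lambda=O(\epsilon_1)$ and $\eta=O(\epsilon_2)$, it asserts that
\begin{equation}\label{eq:source}
\begin{aligned}
\text{regularized loss}&\le\epsilon_1
&&\text{after }\tau_1=\Omega\big(\eta^{-1}\log(1/\epsilon_1)\big)\text{ steps},\\
\rnc&=O(\epsilon_1+\epsilon_2)
&&\text{after }\tau_2=\Omega\big((\lambda\eta)^{-1}\log(1/\epsilon_2)\big)\text{ steps}.
\end{aligned}
\end{equation}
The implied constants are independent of $\lambda,\eta,\epsilon_1,\epsilon_2$.

The only proof we know follows \citet{jacot}.
It uses a shifted Polyak--\L ojasiewicz (PL) inequality, two explicit smoothness estimates, a matrix recursion with layerwise error bounds, and a pseudoinverse perturbation theorem.
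We keep its division into two phases and shorten the argument in each.
Our contributions are as follows.
\begin{itemize}
\item We prove the bounds \eqref{eq:source} from the chain rule, Taylor's formula and elementary linear algebra (Appendices~\ref{app:prelim}--\ref{app:main}).
To bound RNC1 at time $\tau$, we freeze the kernel of the classifier at that time and follow one quadratic form associated with it.
The discretization error is then at most the sum of the squared step lengths, which is bounded by a telescoping sum.
\item We obtain $\rnc(\tau)=O(\lambda+e^{-2\lambda\eta\tau})$ for all $\tau$ and all step sizes below a fixed constant (Theorem~\ref{thm:main}).
The hypothesis $\eta=O(\epsilon_2)$ is therefore unnecessary.
\item We show that the printed initialization inequality does not imply \eqref{eq:source}, so the literal statement cannot be proved (Proposition~\ref{prop:counter}).
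We correct this inequality and strengthen no other hypothesis.
Our theorem also covers every initialization with the local PL property on which the earlier proof is based.
\end{itemize}

\paragraph{Notation.}
The training inputs $x_1,\dots,x_N$ lie in a bounded domain $\mathcal X\subset\R^{d_0}$ and form the columns of $X\ne0$.
The one-hot labels form $Y\in\R^{K\times N}$.
Class $c$ has $n_c\ge1$ examples, so $YY^\top=\diag(n_1,\dots,n_K)$.
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\smin$ for the spectral norm, the Frobenius norm and the smallest singular value of a matrix.
The Euclidean norm of a vector is $\|\cdot\|$, and $\odot$ is the entrywise product.

\section{Related Work}

\paragraph{Neural Collapse.}
The closest work is that of \citet{jacot} and \citet{ss}.
The former introduced the plan of first fitting the data and then letting weight decay balance the last two layers.
They also split the features along the kernel of the classifier, as we do.
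The latter adapted the argument to RNC1, using a weight bound independent of $\lambda$ that comes from a sublevel set of the regularized loss.
We use this observation too.
\citet{wu} derive collapse from small loss and small gradient in a three-layer mean-field model.
Appendix~\ref{app:compare} compares our proof with the earlier one.

\paragraph{Grokking.}
The slow time scale of weight decay appears in other settings.
\citet{boursier} describe a fast and a slow phase of gradient flow as $\lambda\to0$, and \citet{kim} computes discrete relaxation rates for linear models with momentum.
These results concern parameter dynamics and risk, whereas \eqref{eq:source} concerns the features of a nonlinear network.

\paragraph{Descent Arguments and Conservation Laws.}
Our tools are standard.
Bounding the length of a trajectory by the decrease of the square root of the loss is \L ojasiewicz's argument; see \citet{absil}, \citet{oymak} and \citet{chatterjee} for versions for gradient descent.
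The gradient lower bound for pyramidal networks is due to \citet{nguyen}, and we reprove it.
The imbalance of adjacent linear layers is conserved by gradient flow \citep{arora,du}, and such conserved quantities decay under weight decay \citep{kunin}.
\citet{du} and \citet{nguegnang} control the discrete drift of the imbalance by the decrease of the unregularized loss.
We apply that idea to the regularized loss, starting at the end of the fitting phase.

\section{Training Setup and Initialization}

\subsection{Network and Within-class Variance}

We use the setting of \citet{ss}.
The parameter vector $\theta$ collects matrices $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ for $1\le\ell\le L$, where $L\ge3$ and $d_L=K$.
The network is
\[
f(x)=W_Lg(x),\qquad g(x)=W_{L-1}\,\sigma\big(W_{L-2}\cdots\sigma(W_1x)\big).
\]
Put $Z_0=X$ and $Z_\ell=\sigma(W_\ell Z_{\ell-1})$ for $1\le\ell\le L-2$.
The feature matrix is $H=Z_{L-1}=W_{L-1}Z_{L-2}$, and the residual is $R=W_LH-Y$.
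For $\lambda,\eta>0$, training is gradient descent:
\[
\Ls_\lambda(\theta)=\tfrac12\|R(\theta)\|_F^2+\tfrac\lambda2\|\theta\|^2,
\qquad
\theta_{t+1}=\theta_t+\Delta_t,\qquad \Delta_t=-\eta\nabla\Ls_\lambda(\theta_t).
\]

Let $P=I-Y^\top(YY^\top)^{-1}Y$.
This is an orthogonal projection with $YP=0$, and $HP$ consists of the features minus their class means.
With $B_g=\sup_{x\in\mathcal X}\|g(x)\|$, the rescaled within-class variance is
\[
\rnc=\frac{\|HP\|_F^2}{NB_g^2},
\]
which we set to zero if $B_g=0$.
Its value at $\theta_\tau$ is $\rnc(\tau)$.
Since $\|H\|_F^2\le NB_g^2$, we always have $\rnc\le1$.

\subsection{Assumptions}

The first two assumptions are unchanged from \citet{ss}.

\begin{assumption}[Pyramidal network]\label{as:pyr}
The widths satisfy $d_1\ge N$ and $d_2\ge d_3\ge\dots\ge d_L$.
\end{assumption}

\begin{assumption}[Smooth activation]\label{as:act}
For some $\gamma\in(0,1)$ and $\beta\ge1$, the derivative $\sigma'$ is $\beta$-Lipschitz with values in $[\gamma,1]$, and $|\sigma(x)|\le|x|$ for all $x$.
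\end{assumption}

Let $\lambda_\ell=\smin(W_\ell)$ and $\lambda_F=\smin(Z_1)$, both evaluated at $\theta_0$.
The third assumption of \citet{ss}, taken from \citet{jacot}, is
\begin{equation}\label{eq:printed}
\lambda_F\lambda_3\cdots\lambda_L\,\min\{\lambda_F,\lambda_3,\dots,\lambda_L\}
\ \ge\ 8\gamma\sqrt{(2/\gamma)^L\,\Ls_0(\theta_0)}.
\end{equation}
It has two defects.
It ignores that moving $W_1$ by $\delta$ can move $Z_1$ by $\delta\|X\|_2$.
It also allows for a factor of only $\sqrt\gamma$ per layer, whereas backpropagation can lose a factor $\gamma$.
The following version corrects both.

\begin{assumption}[Initialization]\label{as:init}
With $\Pi=\gamma^{L-3}\lambda_F\lambda_3\cdots\lambda_L$ and $m=\min\{\lambda_F/\|X\|_2,\lambda_3,\dots,\lambda_L\}$, we have
\[
\Pi\,m>8\sqrt L\,\|R(\theta_0)\|_F.
\]
\end{assumption}

The correction cannot be avoided.

\begin{proposition}[Failure under the printed inequality]\label{prop:counter}
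There are networks and data satisfying Assumptions~\ref{as:pyr} and~\ref{as:act} and inequality \eqref{eq:printed} such that, for all $\lambda\le1$ and all $\eta$ below a positive constant,
\[
\Ls_\lambda(\theta_\tau)\ge2\quad\text{and}\quad\rnc(\tau)=\tfrac12\qquad\text{for every }\tau\ge0.
\]
One example has $L=4$ and $\gamma=1/2$, and another has $\|X\|_2=1$.
Moreover, for every $L\ge4$, every $\gamma$ and every value of $\|X\|_2$, the same failure is possible if $8\sqrt L$ in Assumption~\ref{as:init} is replaced by a number below $\gamma/\sqrt2$.
\end{proposition}

The proof is in Appendix~\ref{app:counter} and is not needed for the main theorem.
Assumptions~\ref{as:pyr} and~\ref{as:init} are used only to obtain the following \emph{local PL condition}: there are $\kappa,r>0$ such that
\begin{equation}\tag{PL}\label{eq:pl}
\kappa r>2\|R(\theta_0)\|_F,
\qquad
\|\nabla\Ls_0(\theta)\|\ge\kappa\|R(\theta)\|_F\ \text{ whenever }\|\theta-\theta_0\|\le r.
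\end{equation}

\begin{remark}[Scope of the assumptions]
Like \eqref{eq:printed}, Assumption~\ref{as:init} holds when $\lambda_F>0$, the matrices $W_3,\dots,W_L$ have large singular values, and $W_2$ is small enough.
If $R(\theta_0)\ne0$, then \eqref{eq:printed} implies Assumption~\ref{as:init} whenever $L\max\{1,\|X\|_2^2\}<8(2\gamma)^{L-4}$, by direct substitution.

The earlier proof uses \eqref{eq:printed} to claim that $\|\nabla\Ls_0\|^2\ge\frac\alpha2\Ls_0$ on a ball around $\theta_0$ of radius $r_0\ge8(\Ls_\lambda(\theta_0)/\alpha)^{1/2}$.
That claim implies \eqref{eq:pl} with $\kappa=\sqrt\alpha/2$ and $r=r_0$, because then $\kappa r\ge2\sqrt2\,\|R(\theta_0)\|_F$.
So \eqref{eq:pl} holds in every instance where the earlier argument is valid.
\end{remark}

\section{Evolution of the Loss and the Within-class Variance}

Assumption~\ref{as:act} is in force throughout this section.
For $M>0$, let $\eta_M\in(0,\frac12]$ be the step size threshold of the descent inequality on the ball $\|\theta\|\le M$ (Lemma~\ref{lem:descent}).
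It does not depend on $\lambda$.

\subsection{Phase 1: Fitting}

The loss first decreases geometrically to a level of order $\lambda$.

\begin{proposition}[Fitting]\label{prop:fit}
Suppose that \eqref{eq:pl} holds, and let $M=6(\|\theta_0\|+r)$.
There is $\lambda_*>0$ such that, for all $\lambda\le\lambda_*$ and $\eta\le\eta_M$, the first time $T$ with $\Ls_\lambda(\theta_T)\le\frac12M^2\lambda$ satisfies $\lambda\eta T\le\frac14$, and
\[
\Ls_\lambda(\theta_\tau)\le\tfrac18\kappa^2r^2\,e^{-2\kappa^2\eta\tau/3}\qquad\text{for all }\tau\le T.
\]
\end{proposition}

The proof, in Appendix~\ref{app:fit}, shows that each step decreases $\Ls_\lambda^{1/2}$ by at least a fixed multiple of its length.
This gives the rate and also keeps the iterates in the ball where \eqref{eq:pl} applies.

\subsection{Phase 2: Collapse}

Once the loss has order $\lambda$, collapse follows with no condition on the widths or the initialization.

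\begin{proposition}[Collapse]\label{prop:collapse}
Let $M>0$, $\lambda\le\min\{1,1/(4M^2)\}$ and $\eta\le\eta_M$.
Suppose that $\Ls_\lambda(\theta_T)\le\frac12M^2\lambda$ at some time $T$.
Then for every $\tau\ge T$ we have $\Ls_\lambda(\theta_\tau)\le\frac12M^2\lambda$ and
\[
\rnc(\tau)\le4M^2\lambda+4M^{2L}\|X\|_2^2\,\big(e^{-2\lambda\eta(\tau-T)}+\lambda\eta\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:collapse}.
Within-class variation orthogonal to $\ker W_L$ shows up in the residual, which is small.
Variation inside $\ker W_L$ is removed by weight decay.
The two propositions together give the main theorem.

\begin{theorem}[Time scales of fitting and collapse]\label{thm:main}
Suppose that Assumptions~\ref{as:pyr}--\ref{as:init} hold or, more generally, that Assumption~\ref{as:act} and \eqref{eq:pl} hold.
There are $c,C>0$, depending only on the data, the network and $\theta_0$, such that for all $\lambda,\eta\in(0,c]$ and all $\tau\ge0$,
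\begin{equation}\label{eq:main}
\Ls_\lambda(\theta_\tau)\le C\big(\lambda+e^{-c\eta\tau}\big),
\qquad
\rnc(\tau)\le C\big(\lambda+e^{-2\lambda\eta\tau}\big).
\end{equation}
In particular, let $\epsilon_1,\epsilon_2>0$, and suppose also that
\[
\lambda\le\frac{\epsilon_1}{2C},\qquad
\tau_1\ge\frac1{c\eta}\log\frac{2C}{\epsilon_1},\qquad
\tau_2\ge\frac1{2\lambda\eta}\log\frac1{\epsilon_2}.
\]
Then $\Ls_\lambda(\theta_{\tau_1})\le\epsilon_1$ and $\rnc(\tau_2)\le\epsilon_1+C\epsilon_2$.
\end{theorem}

\begin{remark}[Relation to the original statement]
\citet{ss} take $\epsilon_1<\frac18\min_cn_c$.
In that range our two upper bounds on $\lambda$ amount to $\lambda=O(\epsilon_1)$.
Theorem~\ref{thm:main} thus gives both conclusions of \eqref{eq:source} with the same time scales, and it allows $\eta$ to be independent of $\epsilon_2$.

Even without \eqref{eq:pl}, the second conclusion of \eqref{eq:source} holds in every instance where the first does.
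Indeed, the first conclusion with $\epsilon_1$ proportional to $\lambda$ supplies the hypothesis of Proposition~\ref{prop:collapse}, with constant $M$ and $\lambda\eta T=O(\lambda\log(1/\lambda))=O(1)$.
\end{remark}

\section{Conclusion}

Both time scales come from the descent inequality.
Divided by the square root of the loss, it bounds the sum of the step lengths during fitting.
Summed directly, it bounds the sum of their squares afterwards, which is the only error in the decay law behind collapse.
As in the original theorem, the bounds give sufficient training times and do not rule out earlier collapse.
The argument uses the linearity of the last two layers and does not cover a nonlinear activation at the output of $g$.

\appendix

\section{Further Comparison with Related Work}\label{app:compare}

The proof in \citet{ss} calls on Theorems~B.1 and~B.2 and Lemma~C.1 of \citet{jacot}, whose argument in turn uses \citet{nguyen}.
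Appendices~\ref{app:prelim}--\ref{app:main} replace this whole chain.
There are three savings.

\paragraph{Fitting.}
The earlier proof derives a PL inequality for a shifted loss $\Ls_\lambda-\lambda m_\lambda$, and computes a separate smoothness constant for each phase.
We work with $(2\Ls_\lambda)^{1/2}$, for which the triangle inequality is enough.
One ball and one descent inequality then serve for the whole trajectory.

\paragraph{Balancedness.}
The earlier proof shows that the matrix $W_L^\top W_L-W_{L-1}W_{L-1}^\top$ becomes small.
It bounds the error of each step through the norms of the layers, and the accumulated error leads to the condition $\eta=O(\epsilon_2)$.
We need only an upper bound on one scalar.
Its error per step is at most $\|\Delta_t\|^2$, so no layerwise gradient estimate enters, and the total error is $O(\lambda\eta)$.

\paragraph{From Weights to Features.}
The earlier proof compares $H$ with $W_L^+Y$.
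It bounds the $K$-th singular value of $W_L$ and the scale $B_g$ from below separately.
In our final estimate these two quantities cancel, so neither lower bound is needed.
The factor $d_{L-1}$ of the earlier bound also disappears.

\section{Proof of Main Results}

\subsection{Preliminaries}\label{app:prelim}

The chain rule gives $\nabla_{W_\ell}\Ls_0=G_\ell Z_{\ell-1}^\top$, where
\begin{equation}\label{eq:backprop}
G_L=R,\qquad G_{L-1}=W_L^\top R,\qquad
G_\ell=\sigma'(W_\ell Z_{\ell-1})\odot\big(W_{\ell+1}^\top G_{\ell+1}\big)\quad(\ell\le L-2).
\end{equation}

\begin{lemma}[Descent inequality]\label{lem:descent}
For every $M>0$ there is $\eta_M\in(0,\frac12]$ such that, if $\lambda\le1$, $\eta\le\eta_M$ and $\|\theta_t\|\le M$, then
\begin{equation}\label{eq:descent}
\tfrac34\|\Delta_t\|^2\le\eta\big(\Ls_\lambda(\theta_t)-\Ls_\lambda(\theta_{t+1})\big).
\end{equation}
\end{lemma}

\begin{proof}
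By \eqref{eq:backprop}, $\nabla\Ls_0$ is built from sums, products and the Lipschitz maps $\sigma,\sigma'$.
Hence there is $\Gamma\ge1$ such that, for all $\lambda\le1$, the map $\nabla\Ls_\lambda=\nabla\Ls_0+\lambda\theta$ is $\Gamma$-Lipschitz and bounded by $\Gamma$ on $\|\theta\|\le M+1$.
Take $\eta_M=1/(2\Gamma)$.
The step stays in this ball, so Taylor's formula gives
\[
\Ls_\lambda(\theta_t)-\Ls_\lambda(\theta_{t+1})\ge\Big(\frac1\eta-\frac\Gamma2\Big)\|\Delta_t\|^2\ge\frac3{4\eta}\|\Delta_t\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pl}
Assumptions~\ref{as:pyr}--\ref{as:init} imply \eqref{eq:pl} with $\kappa=\Pi/2$ and $r=m/(2\sqrt L)$.
\end{lemma}

\begin{proof}
The inequality $\kappa r>2\|R(\theta_0)\|_F$ is Assumption~\ref{as:init}.
Each of $Z_1,W_3^\top,\dots,W_L^\top$ has at least as many rows as columns, and $\sigma'\ge\gamma$.
So \eqref{eq:backprop} gives
\[
\|\nabla\Ls_0\|\ge\|G_2Z_1^\top\|_F\ge\gamma^{L-3}\,\smin(Z_1)\prod_{\ell=3}^L\smin(W_\ell)\;\|R\|_F.
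\]
Let $\|\theta-\theta_0\|\le r$, and write the Frobenius distance of $W_\ell$ from its initial value as $m\delta_\ell$.
Then $\sum_\ell\delta_\ell\le\sqrt L\,r/m=\frac12$ by Cauchy--Schwarz.
Since $\smin$ and $\sigma$ are $1$-Lipschitz, the definition of $m$ gives $\smin(Z_1)\ge(1-\delta_1)\lambda_F$ and $\smin(W_\ell)\ge(1-\delta_\ell)\lambda_\ell$ for $\ell\ge3$.
Finally, $\prod_\ell(1-\delta_\ell)\ge1-\sum_\ell\delta_\ell\ge\frac12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}\label{app:fit}

\begin{proof}
Put $u_t=(2\Ls_\lambda(\theta_t))^{1/2}$, so that $u_t\le\|R(\theta_t)\|_F+\sqrt\lambda\,\|\theta_t\|$.
By \eqref{eq:pl}, we can choose $\lambda_*\le\min\{1,\kappa^2\}$ so that $u_0\le\kappa r/2$ for all $\lambda\le\lambda_*$.
The time $T$, which for now may be infinite, is the first with $u_T\le M\sqrt\lambda$.

Suppose that $t<T$ and $\|\theta_t-\theta_0\|\le r$.
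Then $\|\theta_t\|\le M/6$.
Using \eqref{eq:pl} and $\lambda\le\kappa\sqrt\lambda$, we get
\begin{equation}\label{eq:step}
\frac{\|\Delta_t\|}{\eta}\ge\kappa\|R(\theta_t)\|_F-\lambda\|\theta_t\|
\ge\kappa\big(u_t-2\sqrt\lambda\,\|\theta_t\|\big)\ge\tfrac23\kappa u_t.
\end{equation}
The loss decreases by $\frac12(u_t^2-u_{t+1}^2)\le u_t(u_t-u_{t+1})$.
So \eqref{eq:descent} and two applications of \eqref{eq:step} give
\begin{equation}\label{eq:length}
u_t-u_{t+1}\ge\frac{3\|\Delta_t\|^2}{4\eta u_t}\ge\frac\kappa2\|\Delta_t\|\ge\frac{\kappa^2\eta}3\,u_t.
\end{equation}
If \eqref{eq:length} holds at times $0,\dots,t$, it telescopes to $\sum_{j\le t}\|\Delta_j\|\le2u_0/\kappa\le r$, and so $\|\theta_{t+1}-\theta_0\|\le r$.
By induction, \eqref{eq:step} and \eqref{eq:length} hold for all $t<T$.
Hence $u_\tau\le\frac12\kappa r\,e^{-\kappa^2\eta\tau/3}$ for $\tau\le T$, which is the stated bound on the loss.

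By \eqref{eq:step}, each step before $T$ has length at least $\frac23\eta\kappa M\sqrt\lambda\ge4\lambda\eta r$.
Their total length is at most $r$, so $\lambda\eta T\le\frac14$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

\begin{proof}
If $\Ls_\lambda(\theta_t)\le\frac12M^2\lambda$, then $\|\theta_t\|\le M$, so \eqref{eq:descent} applies and the loss does not increase.
By induction, this bound on the loss and \eqref{eq:descent} hold for all $t\ge T$.
For these $t$ we therefore have
\begin{equation}\label{eq:trap}
\|\theta_t\|\le M,\qquad\|R(\theta_t)\|_F\le M\sqrt\lambda\le\tfrac12,\qquad
\sum_{j\ge T}\|\Delta_j\|^2\le M^2\lambda\eta,
\end{equation}
where the last bound comes from telescoping \eqref{eq:descent}.

\emph{Weights.}
Fix $\tau\ge T$, and let $V$ be the orthogonal projection onto the kernel of $W_L$ at time $\tau$.
Keeping $V$ fixed, define the quadratic form
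\[
\varphi(\theta)=\|VW_{L-1}\|_F^2-\|W_LV\|_F^2\ \le\ \|\theta\|^2.
\]
It satisfies $\langle\nabla\varphi,\theta\rangle=2\varphi$.
With $G=RZ_{L-2}^\top$, formula \eqref{eq:backprop} gives, at every $\theta$,
\[
\tfrac12\langle\nabla\varphi,\nabla\Ls_0\rangle
=\langle VW_{L-1},W_L^\top G\rangle-\langle W_LV,GW_{L-1}^\top\rangle=0,
\]
because both terms equal $\langle W_LVW_{L-1},G\rangle$.
Expanding $\varphi(\theta_t+\Delta_t)$ therefore yields
\[
\varphi(\theta_{t+1})=(1-2\lambda\eta)\,\varphi(\theta_t)+\varphi(\Delta_t)
\le(1-2\lambda\eta)\,\varphi(\theta_t)+\|\Delta_t\|^2.
\]
We iterate this from $T$ to $\tau$, using $0\le1-2\lambda\eta\le e^{-2\lambda\eta}$ and \eqref{eq:trap}.
From now on all matrices are evaluated at time $\tau$, where $W_LV=0$.
Thus
\begin{equation}\label{eq:kernel}
\|VW_{L-1}\|_F^2=\varphi(\theta_\tau)\le M^2\big(e^{-2\lambda\eta(\tau-T)}+\lambda\eta\big).
\end{equation}

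\emph{Features.}
Let $v\in\R^K$ be a unit vector minimizing $\|W_L^\top v\|$, and call the minimum $\omega$, so that $\omega\le M$.
Since $\|Y^\top v\|\ge1$,
\[
\omega\sqrt N B_g\ge\omega\|H\|_F\ge\|H^\top W_L^\top v\|=\|(Y+R)^\top v\|\ge\tfrac12.
\]
In particular $\omega$ is the least nonzero singular value of $W_L$.
As $YP=0$, it follows that
\[
\omega\|(I-V)HP\|_F\le\|W_LHP\|_F=\|RP\|_F\le\|R\|_F.
\]
These two displays and $H=W_{L-1}Z_{L-2}$ give
\begin{align*}
\rnc(\tau)\le4\omega^2\|HP\|_F^2
&=4\omega^2\|(I-V)HP\|_F^2+4\omega^2\|VHP\|_F^2\\
&\le4\|R\|_F^2+4M^2\,\|VW_{L-1}\|_F^2\,\|Z_{L-2}\|_F^2.
\end{align*}
Since $|\sigma(x)|\le|x|$, we have $\|Z_{L-2}\|_F\le M^{L-2}\|X\|_2$.
Substituting this, \eqref{eq:trap} and \eqref{eq:kernel} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:pl}, we may assume \eqref{eq:pl}.
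Take $M$, $\lambda_*$ and $T$ from Proposition~\ref{prop:fit}, and set
\[
c=\min\Big\{\lambda_*,\ \eta_M,\ \frac1{4M^2},\ \frac{2\kappa^2}3\Big\},
\qquad
C=2+\kappa^2r^2+4M^2+8M^{2L}\|X\|_2^2.
\]
Note that $e^{2\lambda\eta T}\le e^{1/2}<2$.
For $\tau\ge T$, both bounds in \eqref{eq:main} then follow from Proposition~\ref{prop:collapse}.
For $\tau<T$, the first follows from Proposition~\ref{prop:fit}, and the second from $\rnc(\tau)\le1\le2e^{-2\lambda\eta\tau}$.
The assertions about $\tau_1$ and $\tau_2$ follow by substitution.
\end{proof}

\section{Counterexamples to the Printed Statement}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $L\ge4$, $\sigma(x)=\gamma x$ and $d_0=\dots=d_{L-1}=N=4$, with $K=2$ classes of two examples each.
Assumptions~\ref{as:pyr} and~\ref{as:act} hold.
Write $Y=\sqrt2\,JU$, where $J=(I_2\ \ 0)\in\R^{2\times4}$ and $U$ is orthogonal.
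For $s>0$, let $X=sU$, and let $\mathcal X$ be the closed ball of radius $s$ around the origin.
Consider weights of the form
\[
-W_1=W_2=\diag(a,a,a',a'),\qquad
W_3=\dots=W_{L-1}=\diag(b,b,b',b'),\qquad W_L=bJ,
\]
initialized with $a=a'=a_0>0$ and $b=b'=b_0>0$.

Put $q=\gamma^{L-2}s$ and $p=qa^2b^{L-2}$.
Then $R=-(\sqrt2+p)JU$ and $\Ls_0=(\sqrt2+p)^2$.
By \eqref{eq:backprop}, a gradient step preserves the form of the weights.
It multiplies $a'$ and $b'$ by $1-\lambda\eta$, and it multiplies $a$ and $b$ by
\[
1-\lambda\eta-\eta(\sqrt2+p)\,q\,b^{L-2}
\qquad\text{and}\qquad
1-\lambda\eta-\eta(\sqrt2+p)\,q\,a^2b^{L-4},
\]
respectively.
Let $\lambda\le1$.
For $\eta$ below a positive constant, both factors lie in $(0,1-\lambda\eta]$ as long as $0<a\le a_0$ and $0<b\le b_0$.
By induction, $0<a\le a'\le a_0$ and $0<b\le b'\le b_0$ at all times.
Hence $p>0$ and $\Ls_\lambda\ge2$ at all times.

The features are $H=-q\diag(h,h,h',h')U$, where $0<h=a^2b^{L-3}\le h'=(a')^2(b')^{L-3}$.
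Also $B_g=qh'$ and $P=U^\top\diag(0,0,1,1)U$.
Therefore $\rnc=2(qh')^2/\big(4(qh')^2\big)=\frac12$ at all times.

At initialization, $\lambda_F=\gamma sa_0$ and $\lambda_3=\dots=\lambda_L=b_0$.
With $p_0=qa_0^2b_0^{L-2}$, inequality \eqref{eq:printed} reads
\[
\gamma sa_0\,b_0^{L-2}\min\{\gamma sa_0,b_0\}\ge8\gamma\,(2/\gamma)^{L/2}(\sqrt2+p_0).
\]
Both of the following choices have $p_0=1$ and satisfy it.
\[
\begin{array}{ccccc|cc}
L&\gamma&s=\|X\|_2&a_0&b_0&\text{left side}&\text{right side}\\\hline
4&1/2&256&1/32&4&256&<155\\
8&10^{-4}&1&10^3&10^3&10^{16}&<4\cdot10^{14}
\end{array}
\]

For the last assertion, fix any $L\ge4$, $\gamma$ and $s$, and take $a_0=b_0$.
Then $m=\gamma a_0$ and $\Pi m=\gamma p_0$, while $\|R(\theta_0)\|_F=\sqrt2(\sqrt2+p_0)$.
The ratio $\Pi m/\|R(\theta_0)\|_F$ tends to $\gamma/\sqrt2$ as $a_0\to\infty$.
\end{proof}

\end{document}
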